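# A Staircase of Bayes Rates for Regression with Unrecorded Random Sampling

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A smooth function sampled at $n$ random points can be estimated at the optimal rate from the ordered responses alone. This paper asks what happens when the experiment is repeated $m=n^\kappa$ times and the points are never recorded. The points are Poisson or uniform, the noise is Gaussian, and the function is drawn from a periodic Gaussian prior of smoothness $\alpha>1$. For $\alpha\ge2$ the Bayes rate stalls infinitely often: for every $k\ge1$, the risk is $n^{-2\alpha(1-2^{-k})+o(1)}$ throughout $(2k-1)\alpha\le\kappa\le2k\alpha-2+2^{-k}$. For all $\alpha>1$, the number of repetitions needed to reach a rate strictly between two consecutive levels is found to within a factor $n^2$, and no polynomial number gives risk $n^{-2\alpha}$.

## 1 Introduction

Cai and Brown (1999) showed that uniformly placed samples may be sorted and then analyzed as if they were equispaced. Chicken (poster; see also Chicken, 2003) used block thresholding to reach the rate $n^{-2\alpha/(2\alpha+1)}$ in this way for $\alpha\ge1/2$, and included points generated by a renewal process. These estimators never use the positions of the points. Kumar (2015) studied the same kind of data for bandlimited functions, motivated by sensors that do not know their location.

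These results rest on one fact. The rank of a point gives its position to within $n^{-1/2}$, and a single sample does not resolve detail finer than that. Repeated samples can. If the positions are recorded, $m$ repetitions give the rate $(nm)^{-2\alpha/(2\alpha+1)}$. It is natural to ask how much of this survives when only the order is kept.

This paper treats the question for a typical function of smoothness $\alpha>1$, meaning one drawn from a Gaussian prior, under Poisson or uniform sampling.

- The scale $n^{-1/2}$ can be passed. For every $\gamma>0$, polynomially many repetitions recover the function down to the scale $n^{\gamma-1}$.
- The number needed is $n^{2\alpha\log_2(1/\gamma)+O(1)}$. The lower bound holds for all estimators, including those that align the repetitions.
- For $\alpha\ge2$, progress halts at each of the scales $n^{-1/2},n^{-3/4},n^{-7/8},\dots$. At each one, $m$ can be multiplied by a power of $n$ without changing the exponent of the risk.

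The closest statistical work concerns curves moved by a single random shift. Bigot and Gadat (2010) treat this as deconvolution. In multi-reference alignment, moments of order three recover a generic signal (Perry et al., 2019). Here the displacement varies along the curve, and the order of the moments used grows without bound.

A discrete relative is the recovery of a binary word from copies with random deletions. For worst-case words, quasipolynomially many copies suffice (Burudgunte et al., 2026; OpenAI, 2026a) and $n^{\Omega(\log\log n)}$ are necessary (OpenAI, 2026b). Those results involve neither smoothness nor additive noise, and do not give the rates found here.

Several ideas below are borrowed.

- Locating a sample by a part of the signal already recovered is due to the work on random words, such as Peres and Zhai (2017).
- A ladder of scales related by squaring appears in Burudgunte et al. (2026).
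- The unbiased weights are a Poisson form of the generating function identity of Nazarov and Peres (2017).
- Passing from one frequency to the next is frequency marching (Bendory et al., 2018).
- The lower bound starts from the moment expansion of Bandeira et al. (2020) and the information bound of Yang and Barron (1999).

The main new step is in Section 6.4. It shows that every contribution to a moment is either very small or determined by a short list of numbers.

## 2 Model

A *trace* is the vector $(y_1,\dots,y_N)$, where

$$y_i=f(X_{(i)})+\sigma\varepsilon_i,\qquad X_{(1)}<\dots<X_{(N)}.$$

The $\varepsilon_i$ are iid standard normal and independent of the points, and $\sigma>0$ is fixed. The points are not observed. They follow one of two schemes.

- They form a Poisson process of intensity $n$ on $[0,1]$.
- They are $N=n$ iid uniform points on $[0,1]$.

We observe $m=\lceil n^\kappa\rceil$ independent traces of the same $f$, with $\kappa>0$ fixed.

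Throughout, $n$ is large and $\lambda=\log n$. An event has *overwhelming probability* if it fails with probability $O(n^{-B})$ for every $B$. A quantity is *negligible* if it is $O(n^{-B})$, where $B$ can be made as large as we wish without changing any other exponent. The number $\eta>0$ is small and fixed. Constants $c,C$ may depend on all fixed parameters, but the constant in $O(\eta)$ depends only on $\alpha$ and the integer $k$ below.

## 3 Filters and the Estimator

Put $F(x)=f(x/n)$, extended with period $n$, so that the mean spacing is one. Two samples $d$ indices apart are then about $d\pm\sqrt d$ apart. The index locates a sample to within $n^{1/2}$. A known piece of signal at distance $n^{1/2}$ locates it to within $n^{1/4}$, and so on. The estimator carries out this idea on averages of products of responses.

Let $w\ge0$ be smooth, even and supported in $[-1,1]$, with $\sum_{\nu\in\mathbb Z}w(\xi-\nu)=1$. Let $B^\ell_\nu$ be the filter that multiplies $e^{i\xi x}$ by $w(\ell\xi-\nu)$. These filters are uniformly bounded on $L^\infty$.

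Fix $k\ge2$ and $2^{-k}<\gamma\le2^{1-k}$. Define

$$\ell_0=n^\gamma,\qquad \ell_{j+1}=n^{-3\eta}\ell_j^2\quad(0\le j\le k-3),\qquad \ell_{k-1}=\ell_k=n^{1/2+\eta}.$$

For small $\eta$,

$$n^\eta\ell_j\le\ell_{j+1}\le n^{-3\eta}\ell_j^2,\qquad 0\le j\le k-2.\tag{1}$$

For these $j$ put

$$B_{j,\nu}=B_\nu^{\ell_{j+1}},\qquad J_j=\lfloor5\ell_{j+1}/\ell_j\rfloor,\qquad b_j(\nu)=(\ell_{j+1}/n)^\alpha|\nu|^{-\alpha-1/2},\qquad \beta_j=b_j(J_j).$$

For $2\le|\nu|\le J_j$, let $Z_{j,\nu}=B_{j,\nu}F/b_j(\nu)$.

A *chain* starts from a level $s\in\{0,\dots,k-2\}$ and an index $2\le\mu<J_s$. It is defined by

$$Q_{s+1}(t)=Z_{s,\mu+1}(t)\,\overline{Z_{s,\mu}(t-\tau_{s+1})},$$

$$Q_{j+1}(t)=(B_{j,\nu_j}Q_j)(t)\,\overline{Z_{j,\nu_j'}(t-\tau_{j+1})},\qquad s<j\le k-2.\tag{2}$$

Here $\tau_j\in[n^\eta\ell_j,2n^\eta\ell_j]$ and $|\nu_j|\le J_j$ are arbitrary, and $\nu_j'$ is an integer nearest to $\nu_j$ with $|\nu_j'|\ge2$. Each $Q_j$ has frequencies in $[-4/\ell_j,4/\ell_j]$. Put

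$$\epsilon_s(\mu)=(m\,\ell_{s+1}\cdots\ell_k)^{-1/2}\,b_s(\mu)^{-2}\,(\beta_{s+1}\cdots\beta_{k-2})^{-1}.$$

Section 6.2 gives estimates of two sets of quantities:

- every chain value $Q_{k-1}(t)$, with tolerance $n^{2k\eta}\epsilon_s(\mu)$;
- every $B_{k-2,\nu}F(t)$ with $|\nu|\le2$, with tolerance $n^{2k\eta}(m\ell_{k-1})^{-1/2}$.

Fix a sequence that is dense, in the supremum norm, in the class $\mathcal G$ of the next section. The estimator $\hat f$ is its first member that agrees with all these estimates to within twice the tolerances. If there is none, $\hat f=0$.

## 4 Function Spaces

The function is drawn, independently of the points and the noise, as

$$f(t)=\sum_{\nu\ge1}\nu^{-\alpha-1/2}\big(\xi_\nu\cos2\pi\nu t+\xi_\nu'\sin2\pi\nu t\big),\qquad\alpha>1,\tag{3}$$

with $\xi_\nu,\xi'_\nu$ iid standard normal. Almost surely $f$ is Lipschitz and lies in the Besov space $B^\alpha_{2,\infty}$. It therefore belongs to one of the classes $F^\alpha_{2,\infty}(M)$ studied by Chicken. The Bayes risk is

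$$R(n,m)=\inf_{\hat f}E\|\hat f-f\|_2^2,$$

where the expectation includes the prior.

Let $\mathcal G$ be the class of real periodic functions satisfying the following, for $0\le j\le k-2$ and $2\le|\nu|\le J_j$.

- (G1) $\|f\|_\infty+\|f'\|_\infty\le\lambda$.
- (G2) $\|F-\sum_{|\mu|\le J_0}B_{0,\mu}F\|_\infty\le\lambda n^{-\alpha(1-\gamma)}$ and $\|Z_{j,\nu}\|_\infty\le\lambda$.
- (G3) Every closed interval of length $n^\eta\ell_{j+1}$ contains a point where $|Z_{j,\nu}|\ge1/\lambda$.

The last condition says that no frequency band is silent for long.

## 5 Rates of Convergence

In all three theorems $f$ has the prior (3) with $\alpha>1$, and the points follow either scheme. Put

$$A_k(\gamma)=2\alpha\,(k-2^{k-1}\gamma).$$

**Theorem 1** *Let $k\ge2$, $2^{-k}<\gamma\le2^{1-k}$ and $\kappa>A_k(\gamma)$. Then*

$$R(n,m)\le Cn^{-2\alpha(1-\gamma)}\log^2n.$$

*For small $\eta$, the estimator of Section 3 attains this bound, and does so uniformly over $f\in\mathcal G$. The bound on $R(n,m)$ also holds if $1/2<\gamma<1$ and $\kappa>A_1(\gamma)-\gamma$.*

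**Theorem 2** *Let $k\ge2$, $0<\gamma<2^{1-k}$ and $\kappa<A_k(\gamma)-(2^k-1)\gamma$. There is $c>0$ such that every estimator satisfies*

$$P\big(\|\hat f-f\|_2^2\ge cn^{-2\alpha(1-\gamma)}\big)\to1.$$

For $2^{-k}<\gamma<2^{1-k}$, the two thresholds for $\kappa$ differ by less than 2. When $\gamma$ crosses a power of $1/2$, the main term jumps by $\alpha$. This gives exact exponents.

**Theorem 3** *If $k\ge1$ and $(2k-1)\alpha\le\kappa\le2k\alpha-2+2^{-k}$, then*

$$R(n,m)=n^{-2\alpha(1-2^{-k})+o(1)}.$$

*When $\alpha\ge2$, all these intervals have positive length. For $k=1$ the conclusion holds on the larger interval $\alpha-\frac12\le\kappa\le2\alpha-\frac32$. Moreover, for every $\kappa>0$, with $h=2^{-\kappa/(2\alpha)}$ and $n$ large,*

$$n^{-2\alpha(1-h/4)}\le R(n,m)\le n^{-2\alpha(1-2h)}.$$

For example, take $\alpha=3$.

| Range of $\kappa$ | Finest scale recovered | Risk, up to $n^{o(1)}$ |
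|---|---|---|
| 2.5 to 4.5 | $n^{-1/2}$ | $n^{-3}$ |
| 9 to 10.25 | $n^{-3/4}$ | $n^{-4.5}$ |
| 15 to 16.125 | $n^{-7/8}$ | $n^{-5.25}$ |
| 21 to 22.0625 | $n^{-15/16}$ | $n^{-5.625}$ |

With recorded positions, $\kappa=6$ already gives risk of order $n^{-6}$. Without them, no $\kappa$ does.

## 6 Proofs

### 6.1 Preliminaries

It is enough to treat the Poisson scheme. Keeping a random subset of the responses, in order, turns a uniform trace of size $n$ into a Poisson trace of intensity $n/2$. It also turns a Poisson trace of intensity $2n$ into a uniform trace of size $n$. Each conversion fails with probability at most $e^{-cn}$, and the conditions on $\kappa$ in Theorems 1 and 2 are strict. In the uniform scheme, the estimator and $\mathcal G$ are those for intensity $n/2$.

**Lemma 1** *Let $M$ be a Fourier multiplier bounded by one that removes the terms $\nu\le\nu_0$ of (3), where $1\le\nu_0\le n$. For any fixed $c>0$, $\|Mf\|_\infty\le c\lambda\nu_0^{-\alpha}$ with overwhelming probability. Also, $f\in\mathcal G$ with overwhelming probability.*

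*Proof.* A Gaussian trigonometric polynomial of degree $q$ and pointwise standard deviation $v$ has expected supremum at most $Cv\sqrt{\log 2q}$. Sum this bound over dyadic blocks and apply Gaussian concentration. This gives the first claim, (G1) and (G2).

For (G3), note that $Z=Z_{j,\nu}$ is a stationary circular complex Gaussian process with variance bounded above and below. Its spectral weights are proportional to $w(\ell_{j+1}\xi-\nu)^2|\xi|^{-2\alpha-1}$. Since $|\nu|\ge2$, two summations by parts give

$$|EZ(t)\overline{Z(t+u)}|\le C(1+|u|/\ell_{j+1})^{-2},\qquad|u|\le n/2.$$

Take $cn^\eta$ consecutive points of a grid with spacing $C'\ell_{j+1}$, where $C'$ is large. The covariance matrix of $\operatorname{Re}Z$ at these points is diagonally dominant, with eigenvalues bounded below. All the values are therefore smaller than $1/\lambda$ in modulus with probability at most $(C/\lambda)^{cn^\eta}$. A union bound over $j$, $\nu$ and the starting point finishes the proof. ∎

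### 6.2 Estimating the Chains

**Lemma 2** *Uniformly over $f$ satisfying (G1), the quantities listed in Section 3 can be estimated simultaneously within their tolerances with overwhelming probability. The same is true of $B^\ell_\nu F$ for $|\nu|\le2$, with tolerance $n^{2\eta}(m\ell)^{-1/2}$, for any given $\ell\in[n^{1/2+\eta},n^{1-2\eta}]$.*

*Proof.* Join three traces end to end. By periodicity we obtain responses $y_i=F(S_i)+\sigma\varepsilon_i$ at the points $S_1<\dots<S_N$ of a unit rate Poisson process on $[0,3n]$. It suffices to take $t\in[n,2n]$.

*The kernel.* Omit the normalizing constants $b_j(\cdot)$ from a chain. Its value becomes

$$\int K\,F(x_{k-1})\cdots F(x_s)\,dx.$$

For $j>s$, $x_j$ is the argument of $F$ in the conjugated factor of $Q_j$. The variable $x_s$ is its argument in $Z_{s,\mu+1}$. Regard $K$ as a function of the gaps $u_k=x_{k-1}$ and $u_j=x_{j-1}-x_j$ for $s<j<k$. Put $\tau_k=t-\tau_{k-1}$. For every multi-index $a$ and every $B$,

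$$|\partial^aK(u)|\le C_{a,B}\prod_{j=s+1}^k\ell_{j-1}^{-a_j}\,\ell_j^{-1}\Big(1+\frac{|u_j-\tau_j|}{\ell_j}\Big)^{-B}.\tag{4}$$

To see this for $a=0$, let $t_j$ be the argument of $Q_j$, with $t_{k-1}=t$ and $t_s=x_s$. Put $e_j=t_j-\tau_j-x_j$, with $\tau_s=e_s=0$. The integrand defining $K$ is a product, over $s<j<k$, of rapidly decreasing kernels of width $\ell_j$ in $e_j$ and in

$$t_j-t_{j-1}=\tau_j-u_j-\tau_{j-1}+e_j-e_{j-1}.$$

Here $\tau_{j-1}\le2\ell_j$ and $e_{k-1}=\tau_k-u_k$. Integrating over $e_{s+1},\dots,e_{k-2}$ gives the bound.

Changing $u_j$ alone translates $x_{j-1},\dots,x_s$ together. For $j<k$, the filter $B_{j-1,\cdot}$ limits their total frequency to $6/\ell_{j-1}$. For $j=k$, the total frequency is at most $4/\ell_{k-1}$. Convolution with a reproducing kernel of width $\ell_{j-1}$ now gives (4) for all $a$.

*The statistic.* Define polynomials $p_r$ by

$$(1+z)^de^{-zd}=\sum_rp_r(d)z^r.$$

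Then $\deg p_r\le r/2$. If $V$ is Poisson with mean $u$, then $E(1+z)^V=e^{zu}$. Comparing coefficients shows that

$$E\sum_rp_r(V)\varphi^{(r)}(V)=\varphi(u)\quad\text{for every polynomial }\varphi.\tag{5}$$

For a large constant $r_0$, put

$$W(u)=\sum_{|a|\le r_0}\partial^aK(u)\prod_jp_{a_j}(u_j),\qquad U=\sum_{i_{k-1}<\dots<i_s}W(d)\,y_{i_{k-1}}\cdots y_{i_s},$$

where $d_k=i_{k-1}-1$ and $d_j=i_{j-1}-i_j-1$. By (1), $\sqrt{\tau_j}/\ell_{j-1}\le Cn^{-\eta}$ for all $j$. Hence $W$ also satisfies (4).

*Bias.* By the Mecke formula for Poisson processes, $EU$ is the integral of $EW(V)\prod_jF(x_j)$ over $0<x_{k-1}<\dots<x_s<3n$. Here the $V_j$ are independent Poisson variables with means $u_j$.

Suppose $u_j\le8n^\eta\ell_j$ for all $j<k$. Expand $K$ about $u$ to order $r_0$ and use (5). This gives $EW(V)=K(u)+O(n^{-\eta r_0})$. For the other $u$, both terms are negligible, by (4) and Poisson tail bounds. The mass of $K$ outside the region of integration is also negligible. So the bias is negligible.

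*Variance.* With overwhelming probability, $5n/2\le N\le4n$ and $\max_i|S_i-i|\le\lambda\sqrt n$. Since $U$ has a polynomially bounded fourth moment, we may work on this event.

Let $F_0=B_0^{\ell_{k-1}}F$. In each variable $x_j$, the frequencies of $K$ have modulus between $1/\ell_{k-1}$ and 1. The same holds for $W$, since differentiation and multiplication by polynomials do not enlarge the Fourier support. By Poisson summation, the sum of $W(d)F_0(i_j)$ over $i_j\in\mathbb Z$ is zero.

The weights are negligible outside the range of summation of $U$. Thus replacing every $y_i$ by $y_i-F_0(i)$ changes $U$ negligibly in mean square. By (G1),

$$\sum_i\big(F(S_i)-F_0(i)\big)^2\le n^{3\eta}.$$

Expand the products into signal and noise, and apply the Cauchy–Schwarz inequality to the signal factors. This gives

$$\operatorname{var}U\le Cn^{3k\eta}\sum_d|W(d)|^2+\text{negligible}\le\frac{Cn^{3k\eta}}{\ell_{s+1}\cdots\ell_k}.$$

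For $B^\ell_\nu F(t)$ there is only one variable, and the bias argument is the same. Subtracting the constant $\sum_iW(i-1)F(i)$ shows that the variance is at most $C\lambda^4/\ell$.

Finally, split the joined traces into $\lceil\lambda^2\rceil$ batches and take medians of the batch means of $\operatorname{Re}U$ and $\operatorname{Im}U$. Restore the normalizing constants, whose product is at least $c\,b_s(\mu)^2\beta_{s+1}\cdots\beta_{k-2}$. Each estimate is then within half its tolerance with overwhelming probability. The targets have polynomially bounded derivatives in $t$ and the $\tau_j$, so a union bound over a polynomially fine grid completes the proof. ∎

### 6.3 Proof of Theorem 1

For $1/2<\gamma<1$, take $\ell=n^\gamma$. Estimate $\sum_{|\nu|\le1}B_\nu^\ell F$ by Lemma 2 and truncate at $\pm\lambda$. By Lemma 1 the risk is at most $C\lambda^2n^{-2\alpha(1-\gamma)}+Cn^{4\eta-\kappa-\gamma}$, which proves the last claim.

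Now let $k\ge2$ and $f\in\mathcal G$. With overwhelming probability $\hat f\in\mathcal G$, and the listed quantities for $f$ and $\hat f$ differ by at most three tolerances. On this event the argument is deterministic. Hats denote quantities computed from $\hat f$. Put $2\theta=\kappa-A_k(\gamma)>0$ and

$$\rho_s=\beta_s^{-1}\max_{|\nu|\le J_s}\|B_{s,\nu}(F-\hat F)\|_\infty.$$

We prove, for $s=k-2,\dots,0$ in turn, that

$$\rho_s\le n^{-\theta-s\alpha+O(\eta)}.\tag{6}$$

*Removing the outer factors.* Fix $s$ and $\mu$. Let $r_j$ be the supremum of $|Q_j-\hat Q_j|$ over $t$ and all other parameters of the chain. Given $t$ and $\nu_j$, use (G3) to choose $\tau_{j+1}$ so that the conjugated factor in (2) has modulus at least $1/\lambda$. By (G2), $|\hat Q_j|\le C\lambda^k$. Hence

$$|B_{j,\nu_j}(Q_j-\hat Q_j)(t)|\le C\lambda^{k+1}(r_{j+1}+\rho_j).$$

The filters with $|\nu_j|\le J_j$ sum to the identity on $Q_j-\hat Q_j$. Therefore $r_j\le C\lambda^{k+1}J_j(r_{j+1}+\rho_j)$. Writing $r(\mu)$ for $r_{s+1}$, we get

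$$r(\mu)\le n^{O(\eta)}\Big(J_{s+1}\cdots J_{k-2}\,\epsilon_s(\mu)+\sum_{j=s+1}^{k-2}J_{s+1}\cdots J_j\,\rho_j\Big).\tag{7}$$

*Moving up in frequency.* Call $t$ *good for $\mu$* if $|Z_{s,\mu}(t)|\ge1/\lambda$. Let $e(\mu)$ be the supremum of $|\log(\hat Z_{s,\mu}/Z_{s,\mu})|$ over such points. Put

$$E_s=\max_{|\nu|\le2}\|B_{s,\nu}(F-\hat F)\|_\infty.$$

Suppose for now that $E_s/b_s(2)+\sum_\mu r(\mu)$ is at most a negative power of $n$. Then $e(2)\le2\lambda E_s/b_s(2)$.

Given $t$, choose $\tau_{s+1}$ so that $t-\tau_{s+1}$ is good for $\mu$. If $t$ is good for $\mu+1$, then $|\hat Q_{s+1}(t)/Q_{s+1}(t)-1|\le\lambda^2r(\mu)$. Thus

$$e(\mu+1)\le e(\mu)+2\lambda^2r(\mu).$$

For arbitrary $t$, the same choice and (G2) give $|\hat Z_{s,\mu+1}(t)-Z_{s,\mu+1}(t)|\le C\lambda^3(e(\mu)+r(\mu))$. So for $3\le\nu\le J_s$,

$$\|B_{s,\nu}(F-\hat F)\|_\infty\le C\lambda^5\,b_s(\nu)\Big(\frac{E_s}{b_s(2)}+\sum_{2\le\mu<\nu}r(\mu)\Big).$$

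Negative $\nu$ follow by conjugation. Insert (7), and use $b_s(\nu)\ge\beta_s$ and $\nu b_s(\nu)\le J_s^{\alpha+1/2}\beta_s$. This yields

$$\rho_s\le n^{O(\eta)}\Big\{\frac{E_s}{\beta_s}+J_s\cdots J_{k-2}\,\epsilon_s(J_s)+J_s^{\alpha+1/2}\sum_{j=s+1}^{k-2}J_{s+1}\cdots J_j\,\rho_j\Big\}.\tag{8}$$

The right side of (8) also bounds the quantity supposed small above. It is therefore enough to bound each of its three terms as in (6).

*The three terms.* Put $a_j=(\ell_j/n)^\alpha$, so that $\beta_j^2\asymp a_j^2/J_j$. The square of the second term is at most

$$\frac{C}{m\,(a_s^2a_{s+1}\cdots a_{k-2})^2}\cdot\frac{J_s^4\,(J_{s+1}\cdots J_{k-2})^3}{\ell_{s+1}\cdots\ell_k}.$$

By (1), $J_j^2\le25\ell_{j+1}$. Also $J_s^2J_{s+1}\cdots J_{k-2}\le C\ell_k$. So the second fraction is bounded. Since

$$a_s^2a_{s+1}\cdots a_{k-2}=n^{-A_k(\gamma)/2+s\alpha+O(\eta)},$$

the second term satisfies (6).

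For the third term, use $J_j\le n^{1/4+\eta}$ and (6) for $j>s$. The required inequality is $(\alpha+\frac12+i)/4\le i\alpha$ for $i=j-s\ge1$, and it holds because $\alpha>1$.

For the first term with $s=k-2$, the tolerance for the linear quantities gives $E_s/\beta_s\le n^{O(\eta)}m^{-1/2}a_s^{-1}$. This is below the bound for the second term. If $s<k-2$, decompose $F-\hat F$ by the filters of level $s+1$. This gives $E_s\le CJ_{s+1}\beta_{s+1}\rho_{s+1}$. Since $\beta_{s+1}\le CJ_s^{\alpha+1/2}\beta_s$, the first term is absorbed by the third. This proves (6).

For small $\eta$ we have $\rho_0\le1$. Each frequency meets at most two filters, so by (G2),

$$\|\hat f-f\|_2^2\le CJ_0\beta_0^2+C\lambda^2n^{-2\alpha(1-\gamma)}\le C\lambda^2n^{-2\alpha(1-\gamma)}.$$

The exceptional events, including $f\notin\mathcal G$, contribute negligibly because $|\hat f|\le\lambda$. ∎

### 6.4 Proof of Theorem 2

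Let $D=\lfloor n^{1-\gamma}\rfloor$. We show that all the traces together carry $o(D)$ units of information about $f$.

Choose $\zeta\in(\gamma,2^{1-k})$ so close to $\gamma$ that

$$\kappa<A_k(\zeta)-(2^k-2)\zeta-\gamma.\tag{9}$$

Then take $\eta$ small. For $0\le j\le k-2$ put

$$\delta_j=n^{2^j\zeta-1},\qquad R_j=\lceil n^{2^{j+1}\zeta+2\eta}\rceil,\qquad L=\lambda n^{-(1+\eta)/2}.$$

There is $c_0>0$, independent of $\eta$, such that $R_{k-2}/n+L=o(n^{-c_0})$. Also $\delta_{k-2}\le L$.

**Step 1: extra information.** Reveal the coefficients of (3) with $\nu>2D$, and condition on them. Add to each trace independent Poisson points without responses, so that the total intensity is $n^{1+\eta}$. Reveal the total number $n'-1$ of points, and the set $I$ of ranks of the original points among them. This can only help an estimator, and the law of $(n',I)$ does not depend on $f$.

From now on $X_{(r)}$ is the $r$th of $n'-1$ uniform order statistics. With overwhelming probability,

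$$|I|\le2n,\qquad\tfrac12n^{1+\eta}\le n'\le2n^{1+\eta},\tag{10}$$

and $|X_{(r)}-r/n'|\le L$ for all $r$.

Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $P_j$ multiply $e^{i\xi t}$ by $\chi(\delta_j\xi)$. Define

$$f^{0}=f-P_0f,\qquad f^{j}=P_{j-1}f-P_jf\quad(1\le j\le k-2).$$

By Lemma 1 we may restrict the prior to the set $\mathcal H$ where (G1) holds and $\|f^j\|_\infty\le\lambda\delta_j^\alpha$ for all $j$. We may also assume that $\mathcal H$ has probability at least $1/2$ given the revealed coefficients.

**Step 2: a short description of $f$.** Fix a large integer $q$, and record the following numbers.

(i) The Fourier coefficients of $P_0f$.

(ii) The derivatives up to order $q$ of the part of $f^0$ of degree at most $2D$. These are taken on a grid of spacing $n^{-\eta}/D$ within distance $n^{-c_0}$ of the endpoints.

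(iii) Local moments of products, as follows. Take $0\le j\le k-2$ and labels $o_0,\dots,o_j\in\{0,\dots,j\}$. Take $\bar d_1,\dots,\bar d_j\in\{0,1,2,4,\dots\}$ with

$$\prod_{l=1}^j\max(\bar d_l,1)\le\prod_{i<j}2R_i.\tag{11}$$

Put

$$\Psi_f(t,\tau)=\prod_{l=0}^jf^{o_l}(t+\tau_1+\dots+\tau_l),\qquad t\in[0,1],\quad\tau_l\in[0,\bar d_l/n].$$

A variable with $\bar d_l=0$ is held at zero. Divide the range of the others into boxes with sides of order $n^{-\eta}\delta_j$ in $t$ and $n^{-1-2\eta}\bar d_l^{1/2}$ in $\tau_l$. On each box, record the integrals of $\Psi_f$ against the monomials of degree at most $q$ in the rescaled coordinates.

Since $\delta_j^{-1}\prod_{i<j}R_i^{1/2}=n^{1-\zeta+O(\eta)}$, items (i) and (iii) contain at most $n^{1-\zeta+O(\eta)}$ numbers. Item (ii) contains $O(Dn^{\eta-c_0}+1)$. All are polynomially bounded.

Round them to a negligible polynomial precision. This divides $\mathcal H$ into $M$ cells, with

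$$\log M=o(D).\tag{12}$$

Choose a representative $f_*$ in each cell. For $f$ in that cell, $P_j(f-f_*)$ is uniformly negligible for every $j$, by (i). By (ii), Taylor's theorem and Bernstein's inequality, $f^0-f_*^0$ is negligible within $n^{-c_0}$ of the endpoints.

**Step 3: reduction to moments.** Fix $(n',I)$ satisfying (10). For $r\in I$ define

$$f_r^{k-1}(t)=\big(P_{k-2}f(t)-P_{k-2}f_*(r/n')\big)\,\chi\Big(\frac{t-r/n'}{L}\Big)-e_r,$$

$$v_r=\big(f^0+\dots+f^{k-2}+f_r^{k-1}\big)(X_{(r)}).$$

The constant $e_r$ is chosen so that $Ev_r=0$ when $f=f_*$. Every summand of $v_r$ is bounded by $C\lambda L$, so $\|v\|^2\le n^{-\eta/2}$.

With overwhelming probability, $f(X_{(r)})=v_r+c_r$ for all $r\in I$, where $c_r=P_{k-2}f_*(r/n')+e_r$ is the same throughout the cell. Let $\tilde P_f$ be the joint law of $(n',I)$ and the modified responses $v_r+c_r+\sigma\varepsilon_r$. When (10) fails, use pure noise for the responses. Since $m$ is polynomial, this changes the law of the whole sample by $o(1)$ in total variation.

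Subtract the $c_r$ and take densities with respect to $N(0,\sigma^2\mathrm{Id})$. By Jensen's inequality, the density under $f_*$ is at least $1/2$. The likelihood ratios of two shifts $v,v'$ have inner product $\exp(\langle v,v'\rangle/\sigma^2)$. Expanding the exponential bounds the conditional $\chi^2$ divergence, and hence the conditional Kullback–Leibler divergence, by

$$2\sum_{p\ge1}\frac{\|E_fv^{\otimes p}-E_{f_*}v^{\otimes p}\|^2}{\sigma^{2p}\,p!}.\tag{13}$$

For a large constant $p_0$, the terms with $p>p_0$ add up to at most $1/m$.

Fix $p\le p_0$. Each entry of $E_fv^{\otimes p}$ is a sum of $k^p$ expectations of products. Each factor of a product has a *rank* $r\in I$ and a *label* in $\{0,\dots,k-1\}$, namely its superscript. For a factor $b$ with label 0, let $G_j(b)$ be the set of factors with label at most $j$ and rank within $R_j$ of that of $b$. Call the product *crowded* if, for some such $b$,

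$$|G_j(b)|\ge j+2\quad\text{for all }0\le j\le k-2.$$

**Step 4: crowded products are small.** In a crowded product we can select distinct factors $b_j\in G_j(b)\setminus\{b\}$ for $0\le j\le k-2$. The ranks of $b,b_0,\dots,b_{k-2}$ can be chosen in at most $Cn\prod_jR_j$ ways. The product of these factors is at most $\lambda^k\delta_0^\alpha\prod_j\delta_j^\alpha$.

Each remaining factor, squared and summed over its rank, contributes at most one. So the crowded products contribute to (13) at most

$$C\lambda^{2k}\,n\,\delta_0^{2\alpha}\prod_{j=0}^{k-2}R_j\delta_j^{2\alpha}\le n^{1-A_k(\zeta)+(2^k-2)\zeta+O(\eta)}=o(D/m),\tag{14}$$

by (9).

**Step 5: the other products are determined by the cell.** Consider a product that is not crowded. For each factor $b$ with label 0, let $j$ be the least index with $|G_j(b)|\le j+1$. Call $G_j(b)$ a *group of level $j$*.

If $j=0$, the group is $\{b\}$. If $j\ge1$, minimality shows that it equals $G_{j-1}(b)$ and has exactly $j+1$ factors. Groups have two further properties.

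- Order a group by rank, and let $d_1,\dots,d_j$ be the consecutive differences of the ranks. For each $i<j$, the group has at least $i+2$ factors within $R_i$ of $b$. Hence at least $i+1$ of the differences are at most $2R_i$. The differences, rounded down to values $\bar d_l\in\{0,1,2,4,\dots\}$, therefore satisfy (11).
- If groups of levels $j\le j'$ intersect, the first lies in the second. This is clear for $j'=0$, and otherwise follows from $3R_{j'-1}\le R_{j'}$.

So the maximal groups are disjoint and contain all factors with label 0.

Replace $f$ by $f_*$ in one ungrouped factor or one maximal group at a time. An ungrouped factor has positive label, so it changes negligibly by (i). If a group of level $j$ has its factor $b$ within $R_j$ ranks of an end, it changes negligibly by (i) and (ii).

There remains a group of level $j$ for which the ranks at distance $R_j$ on either side of $b$ both exist. Let $z_-$ and $z_+$ be the order statistics at those ranks. Given $z_\pm$, the factors outside are bounded and independent of those inside.

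Let $g_d$ be the gamma density with shape $d$ and rate $n'$. The joint density of any set of uniform order statistics is the product of the $g_d$ at their spacings, divided by $g_{n'}(1)\ge1$. Here $d$ runs over the differences of the ranks, including those to the two ends. Thus the change in the expectation is an integral over $z_\pm$, with polynomially bounded weight, of

$$\int(\Psi_f-\Psi_{f_*})(t,\tau)\;g_{d_-}(t-z_-)\;g_{d_+}\Big(z_+-t-\sum_l\tau_l\Big)\;\Theta(t,\tau)\prod_{d_l>0}g_{d_l}(\tau_l)\;dt\,d\tau.\tag{15}$$

In (15), $d_\pm\ge R_j/2$, and $\Theta$ is the conditional expectation of the product of the other factors inside.

Those factors have labels above $j$, so their $i$th derivatives are $O(\lambda\delta_j^{-i})$. Given two order statistics $a<a'$, the ones between them have the form $a+(a'-a)V$, where the law of $V$ does not depend on $a,a'$. Hence the derivatives of $\Theta$ of order $i$ are $O(\lambda^p\delta_j^{-i})$. Also,

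$$|g_d^{(i)}|\le C_i\,(n'/\sqrt d)^{i+1}\quad\text{on }(0,\infty).$$

For $d>i+1$ this holds on the whole line, by Fourier inversion. For smaller $d$ it follows by direct differentiation.

Now $\sqrt{d_\pm}/n'\ge c\delta_j$ and $\sqrt{d_l}/n'\le C\delta_j$. So the weight multiplying $\Psi_f-\Psi_{f_*}$ in (15) varies on the scale $\delta_j$ in $t$ and $\sqrt{d_l}/n'$ in $\tau_l$. The boxes in (iii) are smaller than these scales by a factor of order $n^{-\eta}$. For large $q$, the weight therefore differs negligibly from its Taylor polynomial on each box. It is negligible when some $\tau_l>\bar d_l/n$.

By (iii), the integral (15) is negligible. There are only polynomially many products, so those that are not crowded contribute negligibly to (13).

**Step 6: conclusion.** Steps 3 to 5 give $m\,\mathrm{KL}(\tilde P_f,\tilde P_{f_*})=o(D)$, uniformly over $\mathcal H$. Compare the law of the sample with the uniform mixture of the $M$ laws $\tilde P_{f_*}^{\otimes m}$. By (12), the mutual information between $f$ and the modified sample is at most

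$$\log M+m\sup_f\mathrm{KL}(\tilde P_f,\tilde P_{f_*})=o(D).$$

The $2D$ coefficients with $D<\nu\le2D$ are independent normal variables with variances at least $(2D)^{-2\alpha-1}$. For small $c$, every $L^2$ ball of squared radius $cD^{-2\alpha}$ therefore has probability at most $2e^{-D}$ under the restricted prior. Fano's inequality gives

$$\tilde P\big(\|\hat f-f\|_2^2\le cD^{-2\alpha}\big)\le\frac{o(D)+\log2}{D-\log2}\to0.$$

Undoing the restriction to $\mathcal H$ and the modification of the responses costs $o(1)$. ∎

### 6.5 Proof of Theorem 3

For $\gamma$ just above $2^{-k}$ we have $A_k(\gamma)<(2k-1)\alpha$. For $\gamma$ just above $1/2$ we have $A_1(\gamma)-\gamma<\alpha-\frac12$. Letting $\gamma\downarrow2^{-k}$ in Theorem 1 gives the upper bound for all $\kappa\ge(2k-1)\alpha$, and for all $\kappa\ge\alpha-\frac12$ when $k=1$.

For $\gamma<2^{-k}$,

$$A_{k+1}(\gamma)-(2^{k+1}-1)\gamma>2k\alpha-2+2^{-k}.$$

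Apply Theorem 2 with $k+1$ in place of $k$, and let $\gamma\uparrow2^{-k}$. This gives the lower bound for all $\kappa\le2k\alpha-2+2^{-k}$.

For the last claim, use the upper bound with $k=\lfloor(\kappa+\alpha)/(2\alpha)\rfloor$, for which $2^{-k}<2h$. If this $k$ is zero, use $\hat f=0$. Use the lower bound with $k=\lceil(\kappa+2)/(2\alpha)\rceil$, for which $2^{-k}>h/4$. ∎

## 7 Conclusions

The following hold for the Gaussian prior (3) with $\alpha>1$, Gaussian noise, and Poisson or uniform points.

- Polynomially many traces recover detail far finer than the uncertainty in the position of a point.
- No polynomial number recovers detail at the scale of the mean spacing.
- For $\alpha\ge2$, the exponent of the Bayes risk is constant on infinitely many intervals of $\kappa$, and Theorem 3 gives its value on each.

Several questions are not settled here.

- Between these intervals, the required number of traces is known only to within a factor $n^2$.
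- The upper bound uses (G3), so it is not a statement about every function in a Besov ball.
- The estimator depends on $\alpha$, and no claim is made about its computational cost.

## References

Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* **2** 25–75.

Bendory, T., Boumal, N., Ma, C., Zhao, Z. and Singer, A. (2018). Bispectrum inversion with application to multireference alignment. *IEEE Trans. Signal Process.* **66** 1037–1050.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Ann. Statist.* **38** 2422–2464.

Burudgunte, A., Valiant, P. and Wang, H. (2026). Quasipolynomial trace reconstruction. Preprint.

Cai, T. and Brown, L. (1999). Wavelet estimation for samples with random uniform design. *Statist. Probab. Lett.* **42** 313–321.

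Chicken, E. (2003). Block thresholding and wavelet estimation for nonequispaced samples. *J. Statist. Plann. Inference* **116** 113–129.

Chicken, E. Nonparametric regression with random sampling. Poster, Florida State University.

Kumar, A. (2015). Bandlimited spatial field sampling with mobile sensors in the absence of location information. arXiv:1509.03966.

Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *Proc. 49th ACM STOC*.

OpenAI (2026a). Uniform quasipolynomial-time trace reconstruction. Preprint, github.com/openai/math.

OpenAI (2026b). Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math.

Peres, Y. and Zhai, A. (2017). Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. *Proc. 58th IEEE FOCS*.

Perry, A., Weed, J., Bandeira, A., Rigollet, P. and Singer, A. (2019). The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* **1** 497–517.

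Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
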